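# Clusters from Nowhere: When Does t-SNE Fragment a Smooth Surface?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well-separated clusters in a t-SNE plot are commonly read as populations in the data. Experiments contradict this reading, but do not say whether the optimizer or the objective is at fault. We prove that the objective itself creates such clusters. Take $n$ samples from a smooth surface, perplexity $k\ge\log^6n$, and a sufficiently large constant exaggeration $\rho$. Every global minimizer splits almost all points into $\Theta(n/(k\rho^2\log^4\rho))$ clusters, with gaps exceeding any prescribed multiple of their diameters. On the uniform square, fragmentation persists until $\rho$ reaches order $\sqrt{n/k}/\log^2(n/k)$. Above this threshold, and while $\rho=o(n/k)$, the rescaled plot converges to the square. The standard loss, with no exaggeration, also fragments: on a fixed distribution with two connected components, every global minimizer displays $\Theta(n/k)$ well-separated clusters inside one of them.

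## 1 Introduction

t-SNE draws data in the plane by minimizing a Kullback–Leibler loss [16]. Users treat its compact groups and empty gaps as evidence about the data, although experiments show groups where the data have none [20]. A common remedy is to keep the attractive forces exaggerated throughout the run, which is observed to favor continuous structure [5, 13].

Two questions follow. Can an exact minimizer display well-separated clusters on a large independent sample from a smooth, connected population? If so, how much exaggeration prevents it? Recent work on the large-data limit records invented clusters as an empirical observation and leaves the limiting behavior of minimizers unresolved [8, 19].

We answer the first question affirmatively, for both the exaggerated and the standard loss. We answer the second, up to constants, on the uniform square.

The cause is the *tail of the output kernel*. In a uniformly filled planar region, the $j$th nearest point has Cauchy weight of order $1/j$. These weights are not summable, so many weak interactions together dominate the normalizer. Cutting the region truncates the sum, at a price paid only along the cut.

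**Contributions.**

1. **Spurious clusters at the optimum.** For every smooth surface and every sufficiently large fixed exaggeration, all global minimizers fragment. We determine the size and number of the clusters up to constants (Theorem 3.2).
2. **A sharp exaggeration threshold.** On the uniform square, the number of clusters diverges below $\sqrt{n/k}/\log^2(n/k)$. Above it, minimizers recover the data up to a similarity (Theorem 3.3).
3. **Spurious clusters without exaggeration.** Under the standard loss, a high-dimensional majority population causes a two-dimensional minority to fragment (Theorem 3.4).

## 2 Related Work

**Recovering and overstating clusters.** Linderman and Steinerberger [15], Arora, Hu and Kothari [1], and Cai and Ma [7] show that t-SNE displays clusters present in the input. Bergam, Snoeck and Verma [4] show that a strongly clustered output can come from a specially constructed input whose clustering is arbitrarily weak. Li and Mossel [14] prove that minimizers collapse on certain high-dimensional inputs. Our inputs are independent samples from a fixed distribution, and the number of invented clusters grows with the sample.

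**Large-data limits.** Auffinger and Fletcher [2] treat perplexity proportional to $n$. For smaller perplexity, Murray and Pickarski [19] show that unscaled minimizers of an averaged loss have no bounded limit. They propose exaggeration of order $n/k$ for planar data and leave convergence of minimizers open. Haridas and Murray [12] study the abundance of critical points.

The closest work is that of Calder, Huang, Murray and Pickarski [8]. They derive a continuum energy for smooth maps and show that cutting prevents it from having a minimizer when the data dimension exceeds the plot dimension. We treat equal dimensions, where an undistorted plot is available, and describe minimizers of the finite-sample loss.

**Variational and geometric tools.** Nonconvex difference energies are known to separate into elastic and fracture terms [11, 18], and our lower bound follows that idea. Averaging optimality over random cuts appears in the liquid-drop work of Frank, Killip and Nam [9]. We also use hierarchical random partitions [3] and an elementary case of Lipschitz–volume rigidity [6].

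## 3 From a Smooth Surface to Separated Clusters: Three Results

**Setup.** Given $X_1,\dots,X_n$, let $p_{j|i}\propto\exp(-|X_i-X_j|^2/2\sigma_i^2)$ for $j\ne i$. The bandwidth $\sigma_i$ is chosen so that this distribution has entropy $\log k$. The affinities $p_{ij}=(p_{j|i}+p_{i|j})/2n$ define a law $P$ on ordered pairs. For a plot $Y=(y_1,\dots,y_n)$ in $\mathbb R^2$, write

$$d_{ij}=|y_i-y_j|,\qquad K_{ij}=\frac1{1+d_{ij}^2},\qquad A=\mathbb E_P\log(1+d^2),\qquad Z=\sum_{i\ne j}K_{ij}.$$

The loss with exaggeration $\rho$ is

$$\mathcal L_\rho(Y)=\rho A(Y)+\log Z(Y).$$

Its gradient is the t-SNE gradient with attraction multiplied by $\rho$. The standard loss is $\mathcal L_1$, up to an additive constant. For $\rho>1$, minimizers exist because $\mathcal L_1$ is bounded below and every $p_{ij}$ is positive.

A *surface sample* is $X_i=\Phi(\theta_i)$. The $\theta_i$ are independent with a positive Lipschitz density $f$ on $[0,1]^2$, and $\Phi$ is an injective $C^2$ map into Euclidean space whose derivative has rank two. The *uniform square* has $f=1$ and $\Phi=\mathrm{id}$. Throughout, $k\ge\log^6n$, and "with high probability" refers to $n\to\infty$.

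**Definition 3.1 (Fragmentation).** An $(\eta,G)$-fragmentation of a plotted set is a family of disjoint clusters $C_a$ that contain all but an $\eta$ fraction of its points and satisfy

$$\operatorname{dist}(C_a,C_b)\ge G\,(1+\operatorname{diam}C_a)\qquad\text{for all }a\ne b.$$

### 3.1 Connected data do not imply a connected plot

**Theorem 3.2 (Fragmentation of a surface).** Fix a surface distribution, $\eta\in(0,1)$ and $G\ge1$. There are constants $\rho_0$ and $C$ such that the following holds with high probability. Whenever

$$\rho\ge\rho_0\qquad\text{and}\qquad\rho\log^4\rho\le\sqrt{n/k},$$

every global minimizer of $\mathcal L_\rho$ has an $(\eta,G)$-fragmentation with

$$C^{-1}k\rho^2\log^4\rho\le|C_a|\le Ck\rho^2\log^4\rho\qquad\text{for all }a.$$

For the uniform square, the second condition can be weakened to $\rho\log^2\rho\le\sqrt{n/k}$.

A short calculation explains the scale. Draw a patch of side $t$ bandwidths as a copy scaled by $\rho^{-1/2}$. Each dyadic distance band contributes equally to $Z$, giving a factor $\log(t/\sqrt\rho)$. Cutting the patch boundaries costs about $\rho\log\rho/t$. The total $\rho\log\rho/t+\log\log(t/\sqrt\rho)$ is smallest at $t\asymp\rho\log^2\rho$.

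This calculation compares only regular patches. The proof must also exclude long strips and patches joined by thin threads.

### 3.2 Enough exaggeration restores the square

**Theorem 3.3 (Recovery above the threshold).** For the uniform square, suppose $n/k\to\infty$ and

$$\frac{\sqrt{n/k}}{\log^2(n/k)}\ll\rho\ll\frac nk.$$

For every $\varepsilon>0$, with high probability, each global minimizer of $\mathcal L_\rho$ admits a planar isometry $O$ such that

$$\Bigl|\sqrt{\tfrac{\rho k}{\pi en}}\;O(y_i)-X_i\Bigr|\le\varepsilon$$

for at least $(1-\varepsilon)n$ indices.

The two theorems meet at the same scale, including its logarithmic factor. The exaggeration needed for recovery is roughly the square root of the order proposed in [19].

### 3.3 The standard loss supplies its own exaggeration

**Theorem 3.4 (Fragmentation under the standard loss).** Fix a surface distribution, $\eta\in(0,1)$ and $G\ge1$. There is $D_0$ with the following property. Fix $D\ge D_0$ and $0<w\le D^{-10}$. Draw each point from the surface with probability $w$, and otherwise uniformly from a $D$-dimensional cube disjoint from it. Let $\log^6n\le k\le\sqrt n$.

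With high probability, $\mathcal L_1$ has a global minimizer. In every global minimizer, the surface points have an $(\eta,G)$-fragmentation into $\Theta(n/k)$ clusters of $\Theta(k)$ points each. The constants do not depend on $n$ or $k$.

The two populations share the normalizer $Z$. The cube forces $Z/(nk)$ to be exponentially large in $D$, which weakens repulsion on the surface exactly as exaggeration would.

## 4 Discussion

### 4.1 What the three results change

Better optimization does not remove these clusters, since they occur at every global minimum. At fixed exaggeration, a larger ratio $n/k$ produces more of them. Theorem 3.4 also shows that the forces shaping one population depend on an unrelated population in the same plot.

**Scope.** The results concern global minimizers, which gradient descent need not find. The constants $\rho_0$ and $D_0$ are not optimized and may be very large. The discarded $\eta$ fraction of points may lie in the gaps.

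### 4.2 Open problems

We do not know whether a surface sample alone has well-separated clusters at $\rho=1$, since Theorem 3.4 needs a second population. Constant perplexity and populations of dimension three or more also remain open.

## 5 Conclusion

The t-SNE objective can prefer many well-separated clusters to a faithful drawing of a smooth population. On the uniform square, the preference reverses at exaggeration of order $\sqrt{n/k}/\log^2(n/k)$. A wide gap in an optimal plot therefore need not correspond to a gap in the data.

## References

1. S. Arora, W. Hu, P. Kothari. An analysis of the t-SNE algorithm for data visualization. COLT, 2018.
2. A. Auffinger, D. Fletcher. Equilibrium distributions for t-distributed stochastic neighbour embedding. arXiv, 2023.
3. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
4. N. Bergam, S. Snoeck, N. Verma. t-SNE exaggerates clusters, provably. arXiv, 2025.
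5. J. N. Böhm, P. Berens, D. Kobak. Attraction-repulsion spectrum in neighbor embeddings. JMLR, 2022.
6. D. Burago, S. Ivanov. Boundary rigidity and filling volume minimality of metrics close to a flat one. Ann. of Math., 2010.
7. T. Cai, R. Ma. Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. JMLR, 2022.
8. J. Calder, Z. Huang, R. Murray, A. Pickarski. On the continuum limit of t-SNE for data visualization. arX&#105;v:2604.12041, 2026.
9. R. Frank, R. Killip, P. T. Nam. Nonexistence of large nuclei in the liquid drop model. Lett. Math. Phys., 2016.
10. N. García Trillos, D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. Canad. J. Math., 2015.
11. M. Gobbino. Finite difference approximation of the Mumford–Shah functional. Comm. Pure Appl. Math., 1998.
12. N. Haridas, R. Murray. On the abundance of critical points of the t-SNE energy. arXiv:2609.04379, 2026.
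13. D. Kobak, P. Berens. The art of using t-SNE for single-cell transcriptomics. Nature Communications, 2019.
14. R. Li, E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295, 2026.
15. G. Linderman, S. Steinerberger. Clustering with t-SNE, provably. SIAM J. Math. Data Sci., 2019.
16. L. van der Maaten, G. Hinton. Visualizing data using t-SNE. JMLR, 2008.
17. P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.
18. M. Morini, M. Negri. Mumford–Shah functional as Γ-limit of discrete Perona–Malik energies. Math. Models Methods Appl. Sci., 2003.
19. R. Murray, A. Pickarski. Large data limits and scaling laws for tSNE. arXiv:2410.13063, 2024.
20. M. Wattenberg, F. Viégas, I. Johnson. How to use t-SNE effectively. Distill, 2016.

# Appendix

## A Appendix Roadmap

- Appendix B proves matching bounds on the loss and deduces that an optimal plot has few long edges.
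- Appendix C extracts separated clusters and proves Theorem 3.2.
- Appendices D and E prove Theorems 3.3 and 3.4.

We use two published results.

**Transport bound [10, Theorem 1.1].** Consider $n$ independent samples from a density bounded above and below on $[0,1]^D$. With high probability, there is a map $\iota$ from the cube to $[n]$ whose fibers have probability $1/n$, with the following property. Each point of the fiber of $i$ is within $C(\log n)^{3/4}n^{-1/2}$ of sample $i$ if $D=2$, and within $C(\log n/n)^{1/D}$ if $D\ge3$. We work on this event throughout.

**Maximal inequality [17, Theorem 2.19].** For finite measures $\mathfrak m,\mathfrak r$ on the plane and closed discs $B(y,u)$,

$$\mathfrak m\Bigl\{y:\sup_{u>0}\frac{\mathfrak r(B(y,u))}{\mathfrak m(B(y,u))}>\lambda\Bigr\}\le \frac{C\,\mathfrak r(\mathbb R^2)}\lambda .$$

## B Energy Estimates

### B.1 Scales and affinities

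Put

$$\Lambda=\sqrt{n/k},\quad L=\log\rho,\quad g=(2\rho)^{-1/2},\quad t=\min\{\rho L^2,\Lambda\},\quad r=gt,\quad \ell=\log r,$$

$$\nu=\frac k{2\pi e},\qquad M=kt^2,\qquad Z_0=\frac{2\pi n\nu\ell}{g^2}.$$

Here $t$ is the patch side in bandwidths, $r$ is its size in the plot, and $M$ is the order of its number of points.

We assume that $\rho$ and $r$ are large, and that either $\rho L^4\le\Lambda$ or the surface is the uniform square. Then $\ell\le L\le\log n$ and $t\ge\sqrt\rho$. If $t>\rho$, then $\ell\asymp L$. Hence $t\lesssim\rho L\ell$ in all cases.

In Appendices B–D, constants depend only on the surface unless stated otherwise. Terms $o(1)$ vanish as $\rho,r\to\infty$, uniformly in $n$ and $k$.

Divide $[0,1]^2$ into $m\times m$ equal *tiles*, where $m=\lceil\Lambda/t\rceil$. On the tile with center $\bar\theta_a$, use the coordinate

$$x=\frac{H_a(\theta-\bar\theta_a)}{s_a},\qquad H_a=(D\Phi^\top D\Phi)^{1/2}(\bar\theta_a),\qquad s_a^2=\frac{\nu\det H_a}{nf(\bar\theta_a)}.$$

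The tile becomes a parallelogram with sides and heights of order $t$, and sample intensity $(1+O(L^{-2}))\nu$. Remove a margin of width $\sqrt L$ to obtain $\Omega_a$, and let $\Omega$ be the disjoint union of these sets. Then $\nu|\Omega|=(1+O(L^{-2}))n$.

A pair $(x,x+z)$ is *regular* if both points lie in one $\Omega_a$ and $|z|\le\sqrt L$. Let $\varphi$ be the standard planar Gaussian density.

**Lemma B.1.** For $i\ne j$:

(a) $p_{ij}\lesssim(nk)^{-1}e^{-c\Lambda^2|\theta_i-\theta_j|^2}$. If $|\theta_i-\theta_j|\le1/\Lambda$, then $p_{ij}\gtrsim(nk)^{-1}$.

(b) If $(x,x+z)$ is regular, $i=\iota(x)$ and $j=\iota(x+z)$, then $p_{ij}=(1+O(1/L))\,\varphi(z)/(n\nu)$.

*Proof.* For $\sigma\asymp1/\Lambda$, put $b_j=|X_i-X_j|^2/2\sigma^2$, $S_0=\sum_{j\ne i}e^{-b_j}$ and $S_1=\sum_{j\ne i}b_je^{-b_j}$. The perplexity equals $S_0e^{S_1/S_0}$ and is nondecreasing in $\sigma$.

The transport map moves points by $O(L^{-2})$ bandwidths. Hence $S_0$ and $S_1$ equal $n$ times the corresponding integrals, up to a factor $1+O(L^{-2})$. Since $\Phi$ is bi-Lipschitz, both have order $n\sigma^2$. Thus $\sigma_i\asymp1/\Lambda$, which gives (a).

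If $i\in\iota(\Omega_a)$, freeze $f$ and $D\Phi$ at $\bar\theta_a$ and extend the integrals to the plane. This costs another factor $1+O(L^{-2})$, because either $m\ge L^2$ or $f$ and $D\Phi$ are constant. Both sums then equal $(1+O(L^{-2}))\,2\pi\nu\sigma^2/s_a^2$. Therefore $\sigma_i=(1+O(L^{-2}))s_a$, and (b) follows from $|z|^2\le L$. ∎

Write $T(x)=y_{\iota(x)}$ and $d=|T(x+z)-T(x)|$, and define

$$\langle\psi\rangle=\frac1{|\Omega|}\iint_{\text{regular}}\psi(x,z)\,\varphi(z)\,dx\,dz.$$

A semicolon restricts an expectation to an event. Lift $P$ to pairs of parameters through the fibers of $\iota$. On regular pairs from distinct fibers, the lift agrees with $\langle\cdot\rangle$ up to a factor $1+O(1/L)$. The irregular pairs have mass $O(1/L)$, even when weighted by $\Lambda^2|\theta_i-\theta_j|^2$.

### B.2 Moving pieces apart

Group the tiles into nested $2^j\times2^j$ arrays, truncated at the boundary. Let $\mathcal B_j$ be the resulting partition of the sample. Its parts have $O(4^jM)$ points, and by Lemma B.1(a) it cuts $P$-mass $O(2^{-j}/t)$.

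**Lemma B.2.** Let $t=\rho L^2$ and $1\le2^{j_0}\le2L$, and let the partition $\Pi$ refine $\mathcal B_{j_0}$. Given any plot $Y$, one can translate the parts of $\Pi$ to obtain a plot $Y'$ with

$$\sum_{\text{cut pairs}}K'_{ij}\lesssim\frac{Z_0}{L^2},\qquad A(Y')-A(Y)\lesssim\mathbb E_P\Bigl[\log\Bigl(2+\frac{rL^3}{1+d}\Bigr);\text{cut}\Bigr]+\frac{L}{2^{j_0}t}.$$

*Proof.* Use $\Pi$ at level $j_0$, and $\mathcal B_j$ at each higher level that has more than one part. Translate each level-$j$ part by an independent uniform vector in the disc of radius $R_j=4^jrL$.

If $v$ is uniform in a centered disc of radius $R$, then for every $z$,

$$\mathbb E\,\frac1{1+|z+v|^2}\le \frac{\log(1+R^2)}{R^2}.\tag{1}$$

At most $O(4^jnM)$ pairs have $j$ as their highest separating level. The expected sum over cut pairs is therefore at most

$$CnM\sum_j\frac{4^j(L+j)}{R_j^2}\lesssim\frac{nM}{r^2L}\asymp\frac{Z_0}{L^2}.$$

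Fix a realization satisfying this bound.

The displacement of such a pair changes by at most $3R_j$. Its term in $A$ thus increases by at most $\log2+2\log(1+3R_j/(1+d))$. Level $j_0$ gives the first term of the claim. The higher levels give $O(\sum_{j>j_0}(L+j)2^{-j}/t)$. ∎

**Lemma B.3.** Some plot satisfies $\rho A\le1+C/\ell$ and $Z\le(1+C/\ell)Z_0$.

*Proof.* Plot each point at $gx$, where $x$ is its tile coordinate. Pairs within a tile contribute at most $\rho g^2(2+C/L)\le1+C/L$ to $\rho A$. Their contribution to $Z$ is at most

$$(1+C/L)\,n\nu\int_{|v|\le Ct}\frac{dv}{1+g^2|v|^2}\le(1+C'/\ell)Z_0.$$

If there is more than one tile, then $t=\rho L^2$. In that case apply Lemma B.2 with $\Pi=\mathcal B_0$. Pairs from different tiles then contribute $O(\rho L/t)=O(1/L)$ to $\rho A$, and $O(Z_0/L^2)$ to $Z$. ∎

Call a plot $Y$ *stable* if

$$\rho A(Y)+\log\frac{Z(Y)}{Z_0}\le1+\frac C\ell\tag{S1}$$

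and, for some $Z_*\in\{Z(Y),Z_0\}$ and every plot $Y'$,

$$\rho\bigl(A(Y')-A(Y)\bigr)+\frac{Z(Y')-Z(Y)}{Z_*}\ge-L^{-2}.\tag{S2}$$

By Lemma B.3 and $\log u\le u-1$, every minimizer of $\mathcal L_\rho$ is stable. So is every plot that minimizes $\rho A+Z/Z_0$ to within $L^{-2}$.

### B.3 Stable plots have few long edges

Let $d_0=L^{-1/2}$ and $d_1=\rho^{1/4}$, and define

$$\kappa=P(d\ge d_1/L),\qquad\beta=\frac{\langle|z|\,d;\ d\le d_1\rangle}{2g},\qquad\Delta=\rho\,\langle(d-g|z|)^2;\ d\le d_0\rangle.$$

**Proposition B.4.** Every stable plot satisfies

$$\kappa\lesssim\frac1{\rho L\ell},\qquad\Delta=o(1),\qquad\rho A\lesssim1,\qquad Z=(1+o(1))Z_0.$$

*Proof.* **Step 1 (a crude bound).** Lemma B.1(a) and Jensen's inequality give $Z\gtrsim nk\,\mathbb E_PK\ge nk\,e^{-A}$. With (S1), this gives $\rho A\lesssim L$. Consequently $\kappa\lesssim1/\rho$ and $Z\gtrsim nk$.

On $(d_0,d_1]$ we have $d\lesssim d_1\log(1+d^2)$, so

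$$\mathbb E_P[d;\ d_0<d\le d_1]\lesssim gL\rho^{-1/4}.\tag{2}$$

**Step 2 (attraction).** For $d\le d_0$, use $\log(1+d^2)\ge(1-1/L)d^2$ and the identity

$$d^2=2g|z|d-g^2|z|^2+(d-g|z|)^2.$$

Edges with $d\ge d_1/L$ cost at least $cL$. Using $\langle|z|^2\rangle\le2$ and (2), we obtain

$$(1+C/L)\,\rho A\ge2\beta-1+\Delta+c\rho L\kappa-C/L.\tag{3}$$

We also have

$$\langle|z|^2;\ d>d_1\rangle\lesssim\kappa.\tag{4}$$

To see this, split $z$ into $b=\lceil|z|\rceil\le L$ equal steps. If $d>d_1$, some step has plotted length at least $d_1/L$. Changing variables to $z/b$ bounds the left side by $C\kappa\sum_bb^5e^{-(b-1)^2/2}$.

**Step 3 (repulsion).** Let $F(v)$ be $|\Omega|^{-1}$ times the integral of $(1+|T(x+v)-T(x)|^2)^{-1}$ over those $x$ for which $x$ and $x+v$ lie in one $\Omega_a$. Pairs from a single fiber account for $n\lesssim Z/k$, so

$$Z\ge(1-C/L)\,n\nu\int F(v)\,dv.$$

For $|z|\le\sqrt L$, define $q(z)$ and $e(z)$ in the same way as $F(z)$, with integrands $\mathbf 1\{d>d_1\}$ and $d\,\mathbf 1\{d\le d_1\}$.

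Consider the chain $x,x+z,\dots,x+jz$. For a fraction at least $1-jq(z)-Cj|z|/t$ of starting points, it stays in $\Omega_a$ and all its plotted steps have length at most $d_1$.

Put $\bar\beta=\max\{\beta,1/10\}$ and $\gamma=g\bar\beta$. On these chains, use the tangent-line bound

$$\frac1{1+u^2}\ge\frac1{(1+u)^2}\ge\frac3{s^2}-\frac{2(1+u)}{s^3},\qquad s=\gamma j|z|.$$

Bounding the distance $u$ between the endpoints by the sum of the steps gives

$$F(jz)\ge\frac{3\,(1-jq(z)-Cj|z|/t)}{\gamma^2j^2|z|^2}-\frac{2\,(1+je(z))}{\gamma^3j^3|z|^3}.$$

Multiply by $\pi j|z|^4\varphi(z)$ and integrate over $|z|\le\sqrt L$. On this range, $\int|z|^2\varphi=2-O(1/L)$ and $\int|z|e(z)\varphi=2g\beta\le2\gamma$. With (4), this yields

$$\pi j\int F(jz)|z|^4\varphi(z)\,dz\ge\frac{2\pi}{\gamma^2j}\Bigl[1-\frac CL-Cj\Bigl(\kappa+\frac1t\Bigr)-\frac C{gj}\Bigr].$$

Sum over $1/g\le j\le(\kappa+1/t)^{-1}$. After substituting $v=jz$, the left side is the integral of $F(v)$ against the weight

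$$\pi\sum_j\frac{|v/j|^4\varphi(v/j)}j\le1+Cg.$$

This bound holds because the summand is unimodal in $j$, has integral $1/\pi$ over $j>0$, and is $O(g)$ on the range of summation. It follows that

$$Z\ge(1-C/L)\frac{2\pi n\nu}{\gamma^2}\bigl[\ell-\log(1+t\kappa)-C\bigr].$$

Step 1 gives $\log(1+t\kappa)=o(\ell)$. Hence

$$\log\frac Z{Z_0}\ge-2\log\bar\beta-C\,\frac{1+\log(1+t\kappa)}\ell.\tag{5}$$

**Step 4 (comparison).** Add (3) and (5), and use (S1) and $\rho A\lesssim L$. This gives $\beta\lesssim1$. Then (5) and (S1) give $\rho A\lesssim1$. Adding once more with this improved bound,

$$(2\beta-2-2\log\bar\beta)+\Delta+c\rho L\kappa\le C\,\frac{1+\log(1+t\kappa)}\ell.$$

The bracket is nonnegative and vanishes only at $\beta=1$. Since $t\lesssim\rho L\ell$, the number $u=\rho L\ell\kappa$ satisfies $u\lesssim1+\log(1+Cu)$, so it is bounded.

The right side is therefore $O(1/\ell)$, which gives $\Delta=o(1)$ and $\beta=1+o(1)$. Finally, (5) bounds $Z$ from below, while (3) and (S1) bound it from above. ∎

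**Corollary B.5.** Let $Y$ be stable.

(a) If $I$ is a set of at most $\varepsilon n$ indices, then

$$\mathbb E_P[\min\{d,r/L\};\ i\in I]\lesssim g(\varepsilon+o(1)).$$

(b) Let $s\ge1$ and $\varepsilon>0$. The pairs $x,x'$ in a common $\Omega_a$ with

$$|x-x'|\le s,\qquad|T(x)-T(x')|>g|x-x'|+\varepsilon gs$$

have measure at most $C|\Omega|s^2(s\kappa+o(1)/\varepsilon)$.

*Proof.* Proposition B.4 and (2) give

$$\langle(d-g|z|)_+;\ d\le d_1\rangle=o(g).\tag{6}$$

For (a), edges longer than $d_1$ contribute at most $\kappa r/L\lesssim g/L$. Edges in $(d_0,d_1]$ contribute $o(g)$ by (2). Irregular pairs with $d\le d_0$ contribute $o(g)$, by Cauchy–Schwarz and $A\lesssim g^2$. On the remaining pairs, replace $d$ by $g|z|$ using (6), and apply Lemma B.1(a).

For (b), split $x'-x$ into $\lceil s\rceil$ equal steps $z$, so that $|z|\le1$. A union bound over the steps gives the term $s\kappa$ for pairs with a step longer than $d_1$. For the other pairs, apply (6) and Markov's inequality to the sum of $(d-g|z|)_+$ over the steps. ∎

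## C Proof of Fragmentation

We prove the following statement, which implies Theorem 3.2.

**Proposition C.1.** Let $t=\rho L^2$, with $\rho$ sufficiently large in terms of the surface, $\eta$ and $G$. Every stable plot has an $(\eta,G)$-fragmentation into clusters of $\Theta_{\eta,G}(M)$ points.

In this regime $\ell\asymp L$, $\kappa\lesssim1/t$ and $Z_0\asymp nML/r^2$. Define

$$N_i(u)=\frac{\#\{j:d_{ij}\le ur\}}M.$$

The parameters $\eta,\varepsilon,U$ below stay fixed as $\rho\to\infty$.

### C.1 A cheap cut carries little repulsion

**Lemma C.2.** Let $|I|\le\varepsilon n$. Suppose a random partition separates each pair with $d_{ij}\le r/L$ with probability at most $2d_{ij}\mathbf 1\{i\in I\}/(Ur)$. Then

$$\mathbb E\sum_{\text{cut pairs}}K_{ij}\lesssim\frac{nM}{r^2}\Bigl(\frac\varepsilon U+o(1)\Bigr).$$

*Proof.* Refine the partition by $\mathcal B_{j_0}$, where $L\le2^{j_0}\le2L$, and apply Lemma B.2. The expected increase in $\rho A$ has three parts:

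- Originally cut edges with $d\le r/L$ cost $O(L)$ each. By Corollary B.5(a) and $\rho Lg/r=1/L$, they contribute $O((\varepsilon/U+o(1))/L)$.
- Edges with $d>r/L$ contribute $O(\rho\kappa\log L)=o(1/L)$.
- The refinement and the higher levels contribute $O(\rho/t)=o(1/L)$.

Uncut pairs are unchanged. Now apply (S2), using $Z_*\asymp Z_0$. ∎

**Lemma C.3.** For every fixed power of two $U$ and all sufficiently large $\rho$,

$$\frac1n\sum_i\ \sum_{u=1,2,4,\dots,U}\frac{N_i(u)}u\le C,$$

where $C$ does not depend on $U$.

*Proof.* Partition the plot by a randomly shifted square grid of side $Ur$. A pair with $d\le Ur$ is cut with probability between $cd/(Ur)$ and $2d/(Ur)$. Lemma C.2 with $I=[n]$ gives

$$\sum_{1\le d_{ij}\le Ur}\frac r{d_{ij}}\lesssim nM.$$

There are at most $n+2Z\lesssim nM$ pairs with $d<1$. Each pair contributes at most $2\min\{1,r/d\}/M$ to the double sum in the statement. ∎

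This lemma excludes long strips, along which $N_i(u)/u$ stays bounded away from zero.

### C.2 Most points lie in discs of small total radius

**Lemma C.4.** Fix $\varepsilon=2^{-J}$ and $\eta>0$. For sufficiently large $\rho$:

(a) All but $C\varepsilon n$ plotted points are covered by discs with radii in $[c\varepsilon r,C_1r]$ and total radius at most $C(J+1)\,rn/M$.

(b) $N_i(1)\ge c\eta^3$ for all but $\eta n$ indices.

*Proof.* Subdivide each $\Omega_a$ dyadically. Generation $b$ has $O(4^bn/M)$ cells in total, of diameter at most $s_b=C2^{-b}t$. Choose an independent uniform point $\xi_Q$ in every cell $Q$ of generations $0,\dots,J$.

Call a cell of generation $b\ge1$ *detached* if its point and its parent's point are plotted more than $2gs_{b-1}$ apart. Declare all cells of generation zero detached. By Corollary B.5(b), the expected area fraction of detached cells in generation $b$ is $O(2^{-b})$.

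For each detached cell $Q$ of generation $b$, draw the disc of radius $4gs_b$ about $T(\xi_Q)$. Each generation contributes expected total radius $O(rn/M)$.

The same corollary shows that all but an expected $O(2^{-J})$ fraction of $x\in\Omega$ are plotted within $2gs_J$ of the point of their finest cell. Summing distances along ancestors, each such $x$ is covered by the disc of the smallest detached cell containing it. Markov's inequality gives one realization satisfying both bounds, which proves (a).

For (b), use one generation with $2^{-b}\asymp\eta$ and a small implied constant. Then $O(n/(\eta^2M))$ discs of radius $r/2$ cover all but $\eta n/2$ points. Discard the discs containing fewer than $c\eta^3M$ points, losing at most another $\eta n/2$. ∎

### C.3 Extracting the clusters

*Proof of Proposition C.1.* Assume $G\ge2$, and measure plot lengths in units of $r$. We choose $J$, then $U$, then $\rho$.

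Take the discs of Lemma C.4(a), and let $I$ be the set of uncovered indices. Let $\mathfrak m$ put mass $1/M$ at each $y_i$. Let $\mathfrak r$ put at each disc center a mass equal to the radius.

**Step 1 (good points).** Put $\lambda=C(J+1)/\eta$. By the maximal inequality and Lemmas C.3 and C.4(b), all but $3\eta n$ indices satisfy

$$\mathfrak r(B(y_i,u))\le\lambda N_i(u)\ \text{ for all }u,\qquad\sum_{u=1,2,4,\dots,U}\frac{N_i(u)}u\le\frac C\eta,\qquad N_i(1)\ge c\eta^3.\tag{7}$$

Call these indices *good*.

Fix a constant power of two $u_0\ge\max\{2,2C_1\}$. A dyadic scale $u\ge u_0$ is *open* at $i$ if $\mathfrak r(B(y_i,2u))\le u/16$. At a good index, every scale that is not open satisfies

$$N_i(2u)\ge\frac u{16\lambda}.\tag{8}$$

If $U$ is large in terms of $\lambda/\eta$, the middle bound in (7) therefore forces an open scale below $U$. Let $u_i$ be the smallest one. Then

$$N_i(u_i/2)\ge\tau u_i,\qquad\text{where }\tau=\frac{c'\eta^3}{J+1}.\tag{9}$$

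Indeed, apply (8) at $u_i/4$ if $u_i\ge4u_0$, and use $N_i(1)\ge c\eta^3$ otherwise.

**Step 2 (clear circles).** Process the discs $B(y_i,u_i)$ at good indices in decreasing order of radius. Keep each one that misses all those already kept. This gives disjoint discs $B_a$, of radii $u_a$, whose doubles cover all good points.

Call a radius $s\in[u_a/2,u_a]$ *clear* if the circle of that radius, concentric with $B_a$, avoids the double of every covering disc. A doubled disc that meets such a circle has its center within $2u_a$ of the center of $B_a$. It blocks an interval of radii whose length is at most four times its original radius. Since $u_a$ is open, the clear radii have measure at least $u_a/4$.

**Step 3 (nearly empty annuli).** For each $a$, select a clear radius with density $1/U$, and with the remaining probability select none. The points inside each selected circle form one part of a partition. All remaining points form one more part.

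Since each point lies in at most one $B_a$, a pair at distance $d$ is cut with probability at most $2d/U$. A pair with $d\le1/L$ and $i\notin I$ lies in a single doubled disc, so it is never cut. Thus Lemma C.2 applies, with $|I|\le C2^{-J}n$.

Let $n_a$ count the points of the annulus $GB_a\setminus B_a$. Consider a pair with one point in $\frac12B_a$ and the other in this annulus. It is cut with probability at least $u_a/(4U)$, and its kernel value is at least $c/(Gu_ar)^2$. By (9),

$$\sum_a\frac{u_a}{4U}\cdot\frac{\tau u_aM\,n_a}{(Gu_ar)^2}\lesssim\frac{nM}{r^2}\cdot\frac{2^{-J}}U.$$

Therefore

$$\sum_an_a\lesssim\frac{G^2(J+1)2^{-J}}{\eta^3}\,n.$$

Choose $J$ so that this total is at most $\eta n$.

**Step 4 (clusters).** Delete all points in the annuli, and let $C_a$ consist of the remaining good points in $B_a$. These sets contain all but $4\eta n$ points. In the original units,

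$$\operatorname{diam}C_a\le2u_ar,\qquad\operatorname{dist}(C_a,C_b)\ge(G-1)u_ar\quad(b\ne a).$$

By (7), $|C_a|\le CUM/\eta$. By (9), there are at most $n/(\tau M)$ discs $B_a$. Deleting the clusters with fewer than $\eta\tau M$ points therefore loses at most $\eta n$ more points.

Running the argument with $\eta/5$ and $3G+1$ completes the proof. ∎

## D Proof of Recovery

*Proof of Theorem 3.3.* Here $t=\Lambda$ and there is one tile. Proposition B.4 gives

$$\Lambda\kappa\lesssim\frac{\Lambda}{\rho L\ell}\to0.$$

Indeed, $L\ell\asymp\log^2\Lambda$ when $\rho\le\Lambda^{3/2}$, and $\Lambda/\rho\to0$ otherwise.

Let $S=\sqrt{\pi en/(\rho k)}=\sqrt{2\pi e}\,r$. For any sequence of minimizers, define $T_n(\theta)=y_{\iota(\theta)}/S$ on $[0,1]^2$.

**Step 1 (a Lipschitz limit).** By Corollary B.5(b), there is $\varepsilon_n\to0$ such that

$$|T_n(\theta)-T_n(\theta')|\le|\theta-\theta'|+\varepsilon_n$$

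outside a set of pairs of measure $\varepsilon_n^2$. Hence there is a set $E_n$ of measure at least $1-\varepsilon_n$ in which each point violates this bound with partners of measure at most $\varepsilon_n$.

Any two points of $E_n$ have a common valid partner within $O(\sqrt{\varepsilon_n})$ of the first. So the bound holds on all of $E_n\times E_n$, with error $O(\sqrt{\varepsilon_n})$. By the Arzelà–Ascoli argument, after translations, every subsequence has a further subsequence converging in measure to a 1-Lipschitz map $T_\infty$.

**Step 2 (no area is lost).** Let $V$ be a bounded open neighborhood of the image of $T_\infty$. For $\lambda\ge\ell/S^2$, all but $o(n)$ of the functions $e^{-2\lambda|y-y_i|^2}$ have a $1-o(1)$ fraction of their integral in $SV$. Cauchy–Schwarz on $SV$ gives, uniformly in such $\lambda$,

$$\sum_{i,j}e^{-\lambda d_{ij}^2}=\frac{4\lambda}\pi\int\Bigl(\sum_ie^{-2\lambda|y-y_i|^2}\Bigr)^2dy\ge(1-o(1))\frac{\pi n^2}{\lambda S^2|V|}.$$

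Multiply by $e^{-\lambda}$ and integrate over $\ell/S^2\le\lambda\le1/\ell$. The left side is at most $Z+n$. Since $Z_0=2\pi n^2\ell/S^2$, we get $Z\ge(1-o(1))Z_0/|V|$. Proposition B.4 forces $|V|\ge1$, so the image of $T_\infty$ has area at least one.

**Step 3 (rigidity).** A 1-Lipschitz map cannot increase area. Hence $T_\infty$ preserves the area of every Borel subset, and sets with null intersection have images with null intersection. In particular, it maps each closed disc in the square onto the disc of the same radius about the image of its center.

Two nearby interior points are the centers of externally tangent discs in the square. The image discs have disjoint interiors, so the distance between the two points is not decreased. Thus $T_\infty$ is a local isometry, and hence the restriction of a planar isometry. Since every subsequential limit has this form, the theorem follows. ∎

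## E Proof for the Standard Loss

Here $c$ and $C$ do not depend on $D$ or $w$, and $o(1)$ refers to $n\to\infty$ with both fixed. We apply the transport bound to each component.

### E.1 The two components

Put $\nu_D=k(2\pi e)^{-D/2}$, and rescale the cube so that its sample intensity is $\nu_D$. Write $z$ for displacements in these coordinates, and $\varphi_D$ for the standard Gaussian density in $\mathbb R^D$.

The proof of Lemma B.1 applies in dimension $D$, where $S_1/S_0\to D/2$ in the interior. All bandwidths are polynomially small in $n$, because $k\le\sqrt n$. We obtain three facts:

- Pairs from different components have mass at most $\exp(-n^{c_D})$, and their effect on the bandwidths is negligible. In particular, Lemma B.1 holds for the normalized surface affinities.
- In the cube, $p_{ij}\le C_D(nk)^{-1}e^{-c_D|z|^2}$, and $p_{ij}\ge c_D/(nk)$ when $|z|\le1$.
- Outside a set of cube pairs of mass $o(1)$, we have $p_{ij}=(1+o(1))\varphi_D(z)/(n\nu_D)\le2e^{D/2}/(nk)$.

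Each component is connected by pairs of affinity at least $c_D/(nk)$. A plot of a component with bounded attraction therefore has diameter $e^{O(n^2)}$. Two such plots can be placed with all cross distances between $n^2$ and $e^{O(n^2)}$. Their cross terms in both $A$ and $Z$ are then $o(1)$. We call this *placing them apart*.

### E.2 High dimension inflates the normalizer

**Proposition E.1.** Let $D$ be large and $w\le D^{-10}$. For large $n$, every plot whose standard loss is within $1/n$ of the infimum satisfies $A\le CD^2$ and

$$e^{D/5}\le\frac Z{nk}\le e^{CD^2}.$$

*Proof.* Let $Q$ be the law $K_{ij}/Z$ on pairs. Put $S^2=nk/Z$ and $V=\log(S^2/(1+d^2))$.

**Step 1 (the optimal loss is bounded).** Start with all cube points at the origin. Partition the rescaled cube by randomly shifted grids of side $2^j$, for $j=0,1,\dots$, stopping when $2^j$ exceeds its side. Translate each level-$j$ part by an independent uniform vector in the disc of radius $2^{(j+1)D}$.

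At most $2nk$ pairs are never separated. At most $2nk\,2^{(j+1)D}$ pairs have highest separating level $j$. By (1), $\mathbb EZ\le Cnk$.

A pair is cut at level $j$ with probability at most $2^{-j}\|z\|_1$, and the resulting cost in $A$ is at most $C(j+1)D$. Hence $\mathbb EA\le CD^2$.

Do the same for the surface in dimension two, and place the plots apart. Our near-minimizer therefore satisfies

$$-\mathbb E_PV=A+\log\frac Z{nk}\le CD^2.\tag{10}$$

This gives the upper bound on $Z$.

At most $nk\,e^{-v}$ pairs have $V>v$. The affinity bounds give

$$P(V>v)\le Ce^{D/2-v}+\min\{o(1),C_De^{-v}\}.$$

Together with (10), this yields

$$\mathbb E_PV_+^2\le CD^2,\qquad\mathbb E_PV_-\le CD^2.\tag{11}$$

**Step 2 (repulsion occupies few scales).** Let $R=Se^{D^3}\ge1$. Apply the map

$$y\mapsto y+3R\,\lfloor(y+\xi)/R\rfloor,$$

where $\xi$ is uniform in $[0,R]^2$ and the floor is taken coordinatewise.

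No distance decreases. Distances of at least $2R$ grow by a factor of at least $1.7$, so their kernel values fall by at least a third. A distance $d$ changes with probability at most $2d/R$, and becomes at most $4d+6R$. Near-optimality therefore gives

$$Q(d\ge2R)\le C\,\mathbb E_P\min\{1,\sqrt{d/R}\}+3/n.$$

By (11), $P(d>Se^{D^3/2})\le C/D$. Hence $Q(d\le2R)\ge1/2$ for large $D$.

Suppose, for a contradiction, that $S>e^{-D/10}$. Put $u=2Se^{D/10}\ge2$. Let $W(v)$ count the ordered pairs within plot distance $v$, including the diagonal. Cauchy–Schwarz on a planar grid gives $W(v)\le C(v/u)^2W(u)$ for $v\ge u$. There are $O(D^3)$ dyadic scales between $u$ and $2R$, so

$$\frac Z2\le Z\,Q(d\le u)+CD^3\,\frac{W(u)}{u^2}\le C'D^3Z\Bigl(Q(d\le u)+\frac1k\Bigr).$$

Therefore

$$Q(d\le u)\ge cD^{-3}.\tag{12}$$

**Step 3 (attraction avoids these short distances).** Let $u'=ue^{D/10}$. Partition the plot by a randomly shifted grid of side $4u'$. A pair within distance $u'$ shares a square with probability at least $1/2$.

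Let $E_b$ be the preimages of the squares in the rescaled cube, and let $v_0\asymp n/\nu_D$ be their total volume. Since

$$\sum_b(\nu_D|E_b|)^2\le W(6u')\le n+Cu'^2Z,$$

we have

$$\frac1{v_0}\sum_b|E_b|^2\le C(2\pi e)^{D/2}e^{2D/5}.$$

Hölder's inequality in Fourier space gives, for any set $E$ of finite volume,

$$\int_E\varphi_D*\mathbf 1_E\le|E|^{7/8}\Bigl(\int_E\varphi_D^{*8}*\mathbf 1_E\Bigr)^{1/8}\le|E|^{7/8}\bigl(|E|^2(16\pi)^{-D/2}\bigr)^{1/8}.$$

Sum over $b$ and apply Hölder again. The cube pairs that share a square have $P$-mass at most

$$C\bigl((e/8)^{D/2}e^{2D/5}\bigr)^{1/8}+o(1).$$

Since $\frac12\log(8/e)>\frac25$, we conclude that

$$P(d\le u')\le2w+Ce^{-cD}\le CD^{-10}.\tag{13}$$

**Step 4 (shrinking improves the plot).** Replacing $Y$ by $Y/u$ changes the standard loss by

$$\mathbb E_P\log\frac{u^2+d^2}{1+d^2}+\log\mathbb E_Q\frac{1+d^2}{u^2+d^2}.$$

The first integrand is at most $CD+V_+$, and is at most $e^{-D/5}$ when $d>u'$. By (11), (13) and Cauchy–Schwarz, the first term is at most $CD^{-4}$.

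The second ratio is at most $1$, and is at most $5/8$ when $d\le u$. By (12), the second term is at most $-cD^{-3}$.

For large $D$, this contradicts near-optimality. Thus $S\le e^{-D/10}$, which is the lower bound on $Z$. Then (10) gives $A\le CD^2$. ∎

### E.3 Reduction to the surface

*Proof of Theorem 3.4.* All affinities are positive, so the bound on $A$ makes minimizing sequences bounded up to translation. Hence a global minimizer $Y$ exists.

Let $n_1$ count the surface points, and let $p_1=(1+o(1))w$ be the $P$-mass of their pairs. Let $Y_1$ be the surface part of $Y$. Write $A_1$ for its attraction, with affinities normalized to total mass one, and $Z_1$ for its kernel sum.

Replace $Y_1$ by any plot $Y_1'$ with bounded attraction, and place the two components apart. The cross terms of $Y$ are nonnegative. Minimality and $\log u\le u-1$ therefore give

$$p_1\bigl(A_1(Y_1')-A_1(Y_1)\bigr)+\frac{Z_1(Y_1')-Z_1(Y_1)}{Z(Y)}\ge-o(1).\tag{14}$$

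Define $Z_0$ as in Appendix B, with $n_1$ points and $t=\rho L^2$. Choose $\rho$ so that $\rho Z_0=p_1Z(Y)$, which means

$$\frac2e\,\rho^2\ell=(1+o(1))\frac{Z(Y)}{nk}.$$

By Proposition E.1, $\rho$ is bounded independently of $n$. It also exceeds the threshold of Proposition C.1 once $D$ is large.

Multiplying (14) by $\rho/p_1$ shows that $Y_1$ minimizes $\rho A_1+Z_1/Z_0$ to within $o(1)$. This functional is bounded at $Y_1$, so competitors with very large attraction need no comparison. Thus $Y_1$ is stable for large $n$.

Proposition C.1 now gives an $(\eta,G)$-fragmentation into clusters of $\Theta(k\rho^2\log^4\rho)=\Theta(k)$ points. They cover at least $(1-\eta)n_1$ points, so their number is $\Theta(n/k)$. ∎
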